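# How Fast Can a Simple Homotopy Algorithm Shrink Its Regularization Parameter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the homotopy algorithm for compressive sensing that takes a single soft-thresholding step and then multiplies the regularization parameter by a ratio $\gamma<1$. Existing analyses give sufficient conditions on $\gamma$. We ask for the smallest ratio that can be sustained without losing exact recovery. For Gaussian measurements in the proportional regime, and for step sizes below the inverse Lipschitz constant, we determine it exactly. Above an explicit critical ratio, the algorithm recovers the target at rate $\gamma^t$ after a finite warm-up. Below it, the algorithm converges to a wrong solution of the linear system, whatever the warm-up. The critical speed is positive throughout the region where $\ell_1$-minimization succeeds. It vanishes at the boundary with exponent $3/2$, whereas guarantees based on the restricted singular value vanish with exponent $2$. The proof shows that geometric shrinking acts as a *negative* ridge penalty, and then locates the critical points of the resulting nonconvex problem.

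## 1 Introduction

In Compressive Sensing (CS), an $s$-sparse vector $x_*\in\mathbb R^d$ is reconstructed from $m<d$ measurements
$$y=U^\top x_*,$$
where $U\in\mathbb R^{d\times m}$ is the sensing matrix. A popular strategy is to follow the solutions of
$$\min_x\ \tfrac12\|y-U^\top x\|_2^2+\lambda\|x\|_1$$
as $\lambda$ decreases to zero. Zhang et al. (2015) show that one soft-thresholding step for each value of $\lambda$ is enough. Their algorithm sets $\lambda_{t+1}=\gamma\lambda_t$, and its error is $O(\gamma^t)$ when $\gamma=(1+\sqrt2)/3$ and $m$ is a large multiple of $s\log(d/s)$. In their experiments, a smaller $\gamma$ gives faster convergence.

This cannot continue indefinitely. Gradient steps do not move the iterate along the null space of $U^\top$. Only thresholding does, and geometric thresholds have a finite sum. If they shrink too quickly, the iterate freezes at a wrong solution. We therefore ask: *what is the smallest ratio that the algorithm can sustain?*

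Let $U$ be Gaussian, $s/m\to\rho$ and $d/m\to\kappa$. For $g\sim N(0,1)$ and $\alpha>0$, define
$$D(\alpha)=\rho(1+\alpha^2)+(\kappa-\rho)\,\mathrm E(|g|-\alpha)_+^2,\qquad K(\alpha)=\rho+(\kappa-\rho)\Pr(|g|>\alpha). \tag{1}$$
Let $\alpha_*$ minimize $D$, and put $D_*=D(\alpha_*)$. It is known that $\ell_1$-minimization succeeds if $D_*<1$ and fails if $D_*>1$ (Amelunxen et al., 2014). For $D_*<1$ and step size $\eta<\|U\|^{-2}$, we prove that the critical ratio is $1-\eta a_c$, where
$$a_c=\max_{\alpha\ge\alpha_*,\ D(\alpha)\le1}\ \Big(1-\sqrt{D(\alpha)}\Big)\Big(1-\frac{K(\alpha)}{\sqrt{D(\alpha)}}\Big). \tag{2}$$
Specifically, we show that (i) no smaller ratio can be sustained, (ii) every larger ratio can be sustained after a finite warm-up, and (iii) the error and the sparsity of the iterates then have explicit limits.

## 2 Related Work

For fixed $\lambda$, iterative soft thresholding converges when the matrix is normalized to have norm below one (Daubechies et al., 2004). For decreasing $\lambda$, linear convergence has been proved under coherence conditions (Maleki, 2009; Jiao et al., 2017) and under restricted eigenvalue or isometry conditions (Xiao and Zhang, 2012; Yang et al., 2014; Zhang et al., 2015). These sufficient conditions do not reach the phase transition of $\ell_1$-minimization.

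Oymak et al. (2018) reach that transition with projected gradient descent, given the value of $\|x_*\|_1$. With $\eta\approx\|U\|^{-2}$, their guaranteed contraction factor is $1-\Theta(\eta a_*)$, where
$$a_*=\big(1-\sqrt{D_*}\big)^2$$
is Gordon's bound on the squared singular value of $U^\top$ over the descent cone. We show that $a_c>a_*$, and that $a_c/a_*\to\infty$ at the transition.

Exact rates are available for approximate message passing (Donoho et al., 2009). That method is faster than plain thresholding, and its memory term reduces the dynamics to a scalar recursion. No such recursion is known without the memory term. Plain thresholding has instead been studied by simulation (Maleki and Donoho, 2010) and by non-rigorous generating functional methods (Mimura, 2011). To our knowledge, the threshold (2) is new.

Our counting argument is a Kac–Rice calculation, in the spirit of topological trivialization for spin glasses (Fyodorov and Le Doussal, 2014; Fan et al., 2021). The idea of passing from exact to approximate critical points in order to control an algorithm appears in Huang and Sellke (2023).

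## 3 The Critical Ratio of the Simple Homotopy Algorithm

We describe the iteration and then state our results.

### 3.1 The Algorithm

Let $P_\lambda$ denote entrywise soft thresholding at level $\lambda$.

> **Algorithm 1**
>
> **Input:** $U$, $y$, step size $\eta$, ratios $\gamma_1,\gamma_2,\ldots\in(0,1]$
>
> Set $x_1=0$ and $\lambda_1=\|Uy\|_\infty$. For $t=1,2,\ldots$, set
> $$x_{t+1}=P_{\eta\lambda_t}\big(x_t-\eta U(U^\top x_t-y)\big),\qquad \lambda_{t+1}=\gamma_t\lambda_t.$$

With constant ratios, this is the iteration of Zhang et al. (2015) applied to the normalized data $(\sqrt\eta\,U,\sqrt\eta\,y)$. We discuss their stopping test in Section 3.3. A schedule has *terminal ratio* $\gamma<1$ if $\gamma_t=\gamma$ for all large $t$. Its *speed* is then
$$a=(1-\gamma)/\eta.$$

### 3.2 Main Results

We make the following assumptions.

- The entries of $U$ are independent $N(0,1/m)$, and $x_*$ is a fixed vector with exactly $s$ nonzero entries.
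- $m\to\infty$ with $s/m\to\rho\in(0,1)$ and $d/m\to\kappa\in(1,\infty)$, and $D_*<1$.
- The step size $\eta<(1+\sqrt\kappa)^{-2}$ is fixed.

We write w.h.p. for "with probability tending to one". In particular, $\eta\|U\|^2\le1$ w.h.p.

Let $\alpha_0>\alpha_*$ solve $D(\alpha_0)=1$, and define
$$B=1-K/\sqrt D,\qquad A=(1-\sqrt D)B,\qquad R(\alpha)=\frac1{\alpha B(\alpha)}.$$

**Lemma 1.** *On $[\alpha_*,\alpha_0]$, we have $B>0$, $R'<0$ and $K\le(1-\sqrt A)^2$. Also $A(\alpha_*)=B(\alpha_*)^2=a_*$. There is $\alpha_c\in(\alpha_*,\alpha_0)$ such that $A$ increases strictly to $a_c<1$ on $[\alpha_*,\alpha_c]$ and decreases strictly to $0$ on $[\alpha_c,\alpha_0]$.*

For $0<a<a_c$, let $\alpha_a$ be the solution of $A(\alpha)=a$ in $(\alpha_c,\alpha_0)$.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and let $a=(1-\gamma)/\eta$.*

*(i) Suppose $a>a_c$. For any deterministic schedule with terminal ratio $\gamma$, w.h.p. $x_t$ converges to a solution of $U^\top x=y$ other than $x_*$.*

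*(ii) Suppose $a<a_c$. There are $\epsilon_0>0$, an integer $n$, and ratios $1>\gamma^{(1)}>\dots>\gamma^{(J)}=\gamma$, depending only on $(\rho,\kappa,\eta,\gamma)$, for which the following holds w.h.p. Use $\gamma^{(1)}$ until any time $t_0$ at which at most $\epsilon_0m$ nonzero entries of $x_*$ have magnitude below $\lambda_{t_0}/\epsilon_0$. Next use each of $\gamma^{(1)},\dots,\gamma^{(J)}$ for $n$ iterations, and keep $\gamma$ afterwards. Then*
$$\|x_t-x_*\|_2\le R(\alpha_*)\sqrt m\,\lambda_t\quad\text{for all }t.$$
*If $a<a_*$, we can take $J=1$, so the ratio is constant from the start.*

**Remark.** The schedule in (i) may depend on $x_*$. The proof also covers any countable family of schedules simultaneously, so data-dependent switching times do not help. For $a_*\le a<a_c$, we do not know whether the warm-up in (ii) is necessary.

The threshold takes a simple form in two limits.

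**Corollary 1.** *If $\rho/\kappa$ is fixed and $D_*\uparrow1$, then*
$$a_c\sim\alpha_*\Big(\frac{1-D_*}{3}\Big)^{3/2},\qquad\text{whereas}\qquad a_*\sim\frac{(1-D_*)^2}{4}.$$
*If $D_*$ is fixed and $\rho/\kappa\to0$, then $a_c\to1-\sqrt{D_*}=\sqrt{a_*}$.*

### 3.3 The Sparsity of the Iterates

Faster shrinking makes the iterates denser, by an amount that we can compute.

**Theorem 2.** *In Theorem 1(ii), w.h.p. the triple*
$$\Big(\frac{\|x_t-x_*\|_2}{\lambda_t\sqrt m},\ \frac{\|y-U^\top x_t\|_2}{\lambda_t\sqrt m},\ \frac{\|x_t\|_0}{m}\Big)$$
*converges as $t\to\infty$. As $m\to\infty$, its limit tends in probability to $\pi_a=(R(\alpha_a),1/\alpha_a,K(\alpha_a))$.*

No other warm-up gives a sparser limit. Since $K$ is decreasing, Theorems 3 and 4 below show that any schedule of speed $a$ that recovers $x_*$ ends with at least $(K(\alpha_a)-o(1))m$ nonzero entries. Zhang et al. (2015) stop when $\|x_t\|_0>2s$. If $K(\alpha_a)>2\rho$, that test therefore interrupts every successful run of speed $a$.

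## 4 Analysis

We use standard facts about Gaussian matrices: concentration and isoperimetry, Chevet's inequality, the limits of the extreme singular values, and the Marchenko–Pastur law (Vershynin, 2018; Bai and Silverstein, 2010). Norms without a subscript are Euclidean or operator norms.

### 4.1 Proof of Theorems 1 and 2

Let $M=UU^\top$, and let $S$ be the support of $x_*$. We work on the event $\eta\|M\|\le1$. Put
$$h_t=\frac{x_t-x_*}{\lambda_t},\qquad a_t=\frac{1-\gamma_t}{\eta}.$$
For some $v_{t+1}\in\partial\|x_{t+1}\|_1$, the update reads
$$h_{t+1}=\frac1{\gamma_t}(I-\eta M)h_t-\frac\eta{\gamma_t}v_{t+1}=h_t-\frac\eta{\gamma_t}\big((M-a_tI)h_t+v_{t+1}\big). \tag{3}$$
Define
$$f_t(h)=\frac{\|x_*+\lambda_th\|_1-\|x_*\|_1}{\lambda_t},\qquad f(h)=\sum_{j\in S}\operatorname{sign}(x_{*,j})h_j+\sum_{j\notin S}|h_j|.$$
By convexity, $f_t\ge f_{t+1}\ge f$. Also $v_t\in\partial f_t(h_t)$. The function $f$ is the support function of the box $\mathcal C=\partial\|x_*\|_1$.

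Our central object is the energy
$$E_a(h)=\frac1m\Big(\frac12\|U^\top h\|^2-\frac a2\|h\|^2+f(h)\Big).$$
Let $E_{a,t}$ be the same expression with $f_t$ in place of $f$, and let $e_t=E_{a_t,t}(h_t)$. Equation (3) is a proximal gradient step for $E_{a_t,t+1}$. Thus shrinking at speed $a$ acts as the ridge penalty $-\frac a2\|h\|^2$.

**Lemma 2.** *We have $E_{a_t}\le e_t$ on the segment $[h_t,h_{t+1}]$, and*
$$E_{a_t,t+1}(h_{t+1})\le e_t-\frac{\gamma_t}{2\eta m}\|h_{t+1}-h_t\|^2, \tag{4}$$
$$\|(M-a_tI)h_{t+1}+v_{t+1}\|\le\|h_{t+1}-h_t\|/\eta. \tag{5}$$
*If $a_{t+1}\ge a_t$, the left side of (4) is at least $e_{t+1}$.*

For a vector $h$, let $T=S\cup\operatorname{supp}(h)$ and
$$r=\frac{\|h\|}{\sqrt m},\qquad\beta=\frac{\|U^\top h\|}{\sqrt m},\qquad q=\frac{|T|}m,\qquad\varphi=\frac{f(h)}m.$$
We call $(r,\beta,q)$ the *profile* of $h$. The next lemma bounds the energy on spheres.

**Lemma 3.** *Fix $\alpha\in[\alpha_*,\alpha_0]$. W.h.p., uniformly in $h$,*
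$$\beta+\alpha\varphi\ge\big(\alpha A(\alpha)R(\alpha)-o(1)\big)r. \tag{6}$$
*Consequently $E_a\ge\Phi_a(\alpha)-o(1)$ on the sphere $r=R(\alpha)$, where*
$$\Phi_a=R^2\Big(A-\frac{B^2}2-\frac a2\Big).$$
*This function satisfies $\Phi_a'=(A-a)RR'$.*

We call $h$ *critical* if $(aI-M)h\in\partial f(h)$. A critical point is *stable* if $M_{TT}\succeq aI$. Let
$$\mathcal P_a=\big\{(R(\alpha),1/\alpha,K(\alpha)):\ \alpha\in[\alpha_*,\alpha_0],\ A(\alpha)=a\big\}.$$
The proof rests on three theorems. The first connects recovery with stable critical points, and the other two locate critical points.

**Theorem 3.** *Fix a deterministic schedule of speed $a>0$. Almost surely on the event $\eta\|M\|\le1$, the iterates converge to a solution of $U^\top x=y$. If that solution is $x_*$, then $h_t$ converges to a stable critical point of $E_a$, and the support of $x_t$ is eventually the set $T$ of that point.*

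**Theorem 4.** *Fix $a,\delta>0$. W.h.p., every stable critical point of $E_a$ has its profile within $\delta$ of $\mathcal P_a$. In particular, there is no such point if $a>a_c$.*

**Theorem 5.** *Fix $\bar\alpha\in\{\alpha_*,\alpha_c\}$, $0<a<A(\bar\alpha)$ and $\delta>0$. There is $\epsilon>0$ such that, w.h.p., every $h$ with*
$$r\le R(\bar\alpha),\qquad E_a(h)\le0,\qquad\operatorname{dist}\big((aI-M)h,\partial f(h)\big)\le\epsilon\sqrt m$$
*has its profile within $\delta$ of $\pi_a$ and satisfies $E_a(h)\le\Phi_a(\alpha_a)+\delta$.*

**The case $a>a_c$.** Theorem 1(i) follows from Theorems 3 and 4.

**The case $a<a_c$.** Write $R_*=R(\alpha_*)$ and $R_c=R(\alpha_c)<R_*$. Let
$$\Delta=\Phi_a(\alpha_c)-\Phi_a(\alpha_a)=\int_{\alpha_c}^{\alpha_a}(A-a)R|R'|\,d\alpha>0.$$
The corresponding gap for any smaller speed is at least $\Delta$. Choose speeds $0<a^{(1)}<\dots<a^{(J)}=a$ with $a^{(1)}<a_*$ and with increments at most $\Delta/(2R_c^2)$. If $a<a_*$, take $J=1$. *Stage $j$* consists of the steps that use the ratio $\gamma^{(j)}=1-\eta a^{(j)}$. By Lemma 2, $e_t$ is nonincreasing.

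We first confine stage 1. Since $x_*^\top Mx_*\le\lambda_1\|x_*\|_1$, we have $e_1\le0$, and $E_{a^{(1)}}\le0$ on $[0,h_1]$. By Lemma 2, $E_{a^{(1)}}\le0$ along the polygonal path $0,h_1,h_2,\dots$ throughout stage 1. On the other hand,
$$\Phi_{a^{(1)}}(\alpha_*)=R_*^2(a_*-a^{(1)})/2>0.$$
By Lemma 3, this path cannot meet the sphere $r=R_*$, so it stays inside.

Next, suppose $t\ge t_0$ and $r(h_t)\le R_*$. If $j\in S$ and $\operatorname{sign}(x_{t,j})\ne\operatorname{sign}(x_{*,j})$, then $|h_{t,j}|\ge|x_{*,j}|/\lambda_t$. There are at most $\epsilon_1^2m$ such indices, where $\epsilon_1^2=\epsilon_0+\epsilon_0^2R_*^2$. Hence
$$\operatorname{dist}(v_t,\partial f(h_t))\le2\epsilon_1\sqrt m,\qquad 0\le f_t(h_t)-f(h_t)\le2\epsilon_1R_*m. \tag{7}$$

We now proceed by induction. Suppose stage $j$ stays in the ball $r\le R(\bar\alpha)$, where $\bar\alpha=\alpha_*$ for $j=1$ and $\bar\alpha=\alpha_c$ otherwise. In this ball, $-R_*^2/2-R_*\le e_t\le0$. By (4), one of the first $n$ steps of the stage with $t\ge t_0$ has $\|h_{t+1}-h_t\|^2=O(m/n)$.

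Take $n$ large and $\epsilon_0$ small; one choice serves all $J$ stages. By (5) and (7), Theorem 5 applies to $h_{t+1}$ with speed $a^{(j)}$ and a sufficiently small $\delta$. It gives
$$r(h_{t+1})<R_c,\qquad e_{t+1}\le\Phi_{a^{(j)}}(\alpha_c)-3\Delta/4.$$
Passing to $a^{(j+1)}$ lowers $\Phi(\alpha_c)$ by at most $\Delta/4$. So during the rest of stage $j$ and all of stage $j+1$, the energy is at least $\Delta/2$ below $\Phi_{a_t}(\alpha_c)$. By Lemmas 2 and 3, the path cannot meet the sphere $r=R_c$. This completes the induction and proves Theorem 1(ii).

For Theorem 2, apply Theorem 3 to the countably many possible values of $t_0$. The limit of $h_t$ is a critical point with $r\le R_c$ and $E_a\le0$, and the triple in Theorem 2 converges to its profile. Theorem 5 places this profile within any fixed $\delta$ of $\pi_a$. ∎

### 4.2 Proof of Theorem 3

The following properties hold almost surely.

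- Every matrix $M_{TT}-aI$ is invertible. A critical point with signs $\sigma$ on $T$, where $\sigma_S=\operatorname{sign}(x_{*,S})$, satisfies $h_T=-(M_{TT}-aI)^{-1}\sigma$. So there are finitely many critical points.
- At each critical point, $|(Mh)_j|<1$ for $j\notin T$. Equality has probability zero, because $(Mh)_j$ is a centered Gaussian given the rows of $U$ in $T$.
- The positive eigenvalues of $M$ are simple, and their eigenvectors have no zero entry.

We have $x_{t+1}-x_*=(I-\eta M)(x_t-x_*)-\eta\lambda_tv_{t+1}$, and the last term is summable. So the component of $x_t-x_*$ in $\ker M$ converges, and the rest tends to zero. This proves the first claim. Assume from now on that $x_t\to x_*$, and consider only times at which the ratio has become constant.

**The signs settle.** Suppose first that $h_t$ is bounded. Then $f_t=f$ near the iterates for large $t$. By (4), $h_{t+1}-h_t\to0$, and by (5), every limit point is critical. There are finitely many critical points, so $h_t$ converges to one of them, say $h$. Since $v_t\to(aI-M)h$, the second property shows that $\operatorname{sign}(x_t)$ is eventually constant, with support $T$.

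Suppose instead that $h_t$ is unbounded. Project (3) onto the eigenspace of $M$ with eigenvalue $\mu$. The multiplier there is $\nu=(1-\eta\mu)/\gamma\ge0$, and $\nu\ne1$. If $\nu<1$, the projection of $h_t$ is bounded. If $\nu>1$, it equals $\nu^t\zeta_\mu+O(1)$ for some vector $\zeta_\mu$. Since $x_t\to x_*$, we have $\zeta_0=0$. So a single eigenvector with positive eigenvalue dominates $h_t$. By the third property, $\operatorname{sign}(x_t)$ is eventually constant, with support $T=\{1,\dots,d\}$.

In both cases, let $\sigma$ be the final sign vector on $T$, and put $p_t=(M_{TT}-aI)h_{t,T}+\sigma$. For large $t$, equation (3) gives
$$p_{t+1}=\gamma^{-1}(I-\eta M_{TT})p_t. \tag{8}$$
Let $\mu_T$ be the least eigenvalue of $M_{TT}$, and let $\Pi_T$ project onto its eigenspace.

**Almost surely, $\Pi_Tp_t\ne0$.** Fix $t$, the signs of $x_2,\dots,x_t$, and the index and sign at which $\|Uy\|_\infty$ is attained. There are countably many such choices. Given the choice, $x_t$ and $\lambda_t$ agree with polynomials in $U$ that vanish at $U=0$. Therefore $\lambda_tp_t$ agrees with a polynomial map $F(U)$ satisfying $F(0)=ax_{*,T}$.

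Write $U=\tau U_0$ with $\tau=\|U\|_F$. The scalar $\tau$ has a density and is independent of $U_0$, while $\Pi_T$ depends only on $U_0$. By rotation invariance, $\Pi_Tx_{*,T}\ne0$ almost surely. So $\tau\mapsto\Pi_TF(\tau U_0)$ is a nonzero polynomial map, and it vanishes with probability zero.

**Conclusion.** By (8), $\|\Pi_Tp_t\|$ is eventually a positive multiple of $((1-\eta\mu_T)/\gamma)^t$. In the unbounded case $\mu_T=0$, so $\lambda_t\|\Pi_Tp_t\|$ is a positive constant. This contradicts
$$\lambda_tp_t=(M-aI)(x_t-x_*)+\lambda_t\sigma\to0.$$
Hence $h_t$ is bounded. Then $p_t$ is bounded, which forces $\mu_T\ge a$. ∎

### 4.3 Proof of Theorem 4

For $0<a<1$, put $q_a=(1-\sqrt a)^2$. Both this proof and the next use the following estimate.

**Theorem 6.** *Let $0<a<1$, and let $(r_0,\beta_0,q_0)\notin\mathcal P_a$ satisfy*
$$\beta_0\ge\sqrt a\,r_0>0,\qquad\rho\le q_0\le\kappa,\qquad\min\{q_0,K(1/\beta_0)\}\le q_a.$$
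*Then $(r_0,\beta_0,q_0)$ has an open neighborhood that contains the profile of a critical point of $E_a$ only with probability $e^{-\Omega(m)}$.*

W.h.p. $M_{SS}$ has an eigenvalue below $1$, so no stable point exists for $a\ge1$. Let $a<1$, and let $h$ be a stable critical point. We confine its profile to a compact set.

**Elementary bounds.** The coordinates in $S$ of the critical point equation give $\sqrt s\le\|(M-aI)h\|\le\|h\|/\eta$. Hence $r\ge r_1:=\eta\sqrt\rho/2$. Stability and $\eta\|M\|\le1$ give $\sqrt a\,r\le\beta\le r/\sqrt\eta$.

**Bounding $q$.** Fix a small $\epsilon>0$ and a set $T'$ of $\lceil(q_a+\epsilon)m\rceil\le m$ rows. Consider $\sum_i(\sqrt a-\varsigma_i)_+$, where the $\varsigma_i$ are the singular values of $U_{T'}$. Its mean is $\Omega(m)$ by the Marchenko–Pastur law, and it is $\sqrt m$-Lipschitz in the Frobenius norm. So it vanishes with probability $e^{-\Omega(m^2)}$. Stability makes it vanish for every $T'\subseteq T$. A union bound over at most $2^d$ sets gives $q\le q_a+\epsilon$ w.h.p.

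**Bounding $r$.** Let $u=h/\|h\|$. It has at most $m$ nonzero entries, and $\|(M-aI)u\|\le\sqrt{d/m}/r$. Let $\Pi$ be the spectral projection of $M$ for $[a-\epsilon,a+\epsilon]$. Then
$$\|u-\Pi u\|\le\frac{\sqrt{d/m}}{\epsilon r}. \tag{9}$$
By the Marchenko–Pastur law, the rank $\ell$ of $\Pi$ is w.h.p. an arbitrarily small fraction of $d$ if $\epsilon$ is small. Given $\ell$, the range of $\Pi$ is distributed as that of a standard Gaussian matrix $G\in\mathbb R^{d\times\ell}$.

Since $\kappa>1$, the $m$ largest entries of a standard Gaussian vector in $\mathbb R^d$ have expected norm at most $\theta\sqrt d$, for a constant $\theta<1$. By Chevet's inequality, w.h.p. all $m$-sparse unit vectors satisfy
$$\|\Pi u\|\le\frac{\|G^\top u\|}{\sigma_{\min}(G)}\le\frac{\theta\sqrt d+\sqrt\ell}{\sqrt d-\sqrt\ell}+o(1)\le\frac{1+\theta}2.$$
With (9), this bounds $r$ by a constant $r_2$.

If $q_a<\rho$, the bound on $q$ already excludes stable points. Otherwise, w.h.p. all their profiles lie in any fixed neighborhood of the compact set
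$$\{r_1\le r\le r_2,\quad\sqrt a\,r\le\beta\le r/\sqrt\eta,\quad\rho\le q\le q_a\}.$$
Cover this set by the open $\delta$-neighborhood of $\mathcal P_a$ and finitely many neighborhoods from Theorem 6. W.h.p. the latter contain no critical profile. ∎

### 4.4 Proof of Theorem 5

Choose $v\in\partial f(h)$ with $\|(M-aI)h+v\|\le\epsilon\sqrt m$. For small $\epsilon$, we have $r\ge r_1$ as before. Taking the inner product with $h$ gives
$$\varphi=ar^2-\beta^2+O(\epsilon),\qquad E_a(h)=\tfrac12(ar^2-\beta^2)+O(\epsilon). \tag{10}$$
Hence $\beta^2\ge ar^2-O(\epsilon)$. Substituting (10) into (6) gives
$$\beta(1-\bar\alpha\beta)\ge\bar\alpha r\big(A(\bar\alpha)R(\bar\alpha)-ar\big)-O(\epsilon)>0,$$
so $\beta<1/\bar\alpha$. As $\epsilon\to0$, the profile is therefore forced arbitrarily close to the compact set
$$Z=\{r_1\le r\le R(\bar\alpha),\quad\sqrt a\,r\le\beta\le1/\bar\alpha,\quad\rho\le q\le\kappa\}.$$

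By Lemma 1, every point of $Z$ satisfies $K(1/\beta)\le K(\bar\alpha)\le q_a$, and $Z$ contains no point of $\mathcal P_a$ other than $\pi_a$. Cover $Z$ by the open ball of radius $\delta/2$ around $\pi_a$ and finitely many neighborhoods from Theorem 6. Let $\mathcal B$ be the set of matrices having a critical profile in one of the latter. Then $\Pr(\mathcal B)=e^{-\Omega(m)}$. By Gaussian isoperimetry, there is a constant $\epsilon'>0$ such that w.h.p. $U$ has Frobenius distance at least $\epsilon'$ from $\mathcal B$.

We now make $h$ exactly critical by a small change of $U$. Put
$$z=ah-v,\qquad\ell=\sqrt{\langle z,h\rangle},\qquad p=\frac{U^\top h}{\|U^\top h\|},\qquad U'=U+\Big(\frac z\ell-Up\Big)p^\top.$$
We have $\|z-Mh\|\le\epsilon\sqrt m$ and $Up=Mh/\|U^\top h\|$, and $\beta$ is bounded below. Therefore $\ell/\sqrt m=\beta+O(\epsilon)$ and $\|U'-U\|_F=O(\epsilon)$. Direct calculation gives $U'^\top h=\ell p$ and $U'U'^\top h=ah-v$. So $h$ is critical for $U'$, and its profile has moved by $O(\epsilon)$.

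For small $\epsilon$ we have $U'\notin\mathcal B$, so the original profile is within $\delta$ of $\pi_a$. At $\pi_a$, the expression $\frac12(ar^2-\beta^2)$ equals $\Phi_a(\alpha_a)$. The energy bound follows from (10) after decreasing $\delta$ and $\epsilon$. ∎

### 4.5 Proof of Theorem 6

We bound the expected number of critical points. This requires a determinant estimate. Define
$$\psi_q(b)=b-1-\log b+q\log(b-a).$$

**Lemma 4.** *Let $0<a<1$, and let $W'=VV^\top$, where $V\in\mathbb R^{(k-1)\times(m-1)}$ has independent $N(0,1/m)$ entries. There is a continuous function $L$ such that, uniformly over $s\le k\le d$ and over $\zeta\in\mathbb R^k$ of bounded norm,*
$$\mathrm E\big|\det\big((0\oplus W')+\zeta\zeta^\top-aI\big)\big|\le e^{mL(k/m)+o(m)}.$$
*If $q\le q_a$ and $b\ge\sqrt a$, then $L(q)\le\psi_q(b)$, with equality only if $\psi_q'(b)=0$. If $q>q_a$, then*
$$L(q)\le L(q_a)+\frac12\int_{q_a}^q\log(au)\,du.$$

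Put $\alpha=1/\beta_0$, $b_0=\beta_0/r_0\ge\sqrt a$ and $c_0=b_0-a>0$. Fix a small $\delta$, and an integer $k$ with $|k/m-q_0|<\delta$. Let $N_k$ count the critical points with $|T|=k$, $|r-r_0|<\delta$ and $|\beta-\beta_0|<\delta$.

**The density of a candidate point.** Fix $T\supseteq S$ and signs $\sigma$ on $T$, and let $H=M_{TT}-aI$. For every $z\ne0$, the vector $H^{-1}z$ has density
$$h\mapsto p_{Hh}(z)\;\mathrm E\big[\,|\det H|\ \big|\ Hh=z\big], \tag{11}$$
where $p_{Hh}$ is the density of $Hh$. Indeed, for any measurable $F\ge0$,
$$\mathrm E\int F(H^{-1}z,z)\,dz=\mathrm E\int F(h,Hh)\,|\det H|\,dh.$$
This proves (11) for almost every $z$. Equivariance under rotations and dilations extends it to every $z\ne0$.

In an orthonormal basis whose first vector is $h/\|h\|$, we can write
$$M_{TT}=(0\oplus W')+\zeta\zeta^\top,\qquad\zeta=(b,\xi).$$
Here $mb^2\sim\chi^2_m$, $\xi\sim N(0,I_{k-1}/m)$ and $W'$ are independent, and $b=\beta/r$. Since $M_{TT}h=b\|h\|\zeta$, the condition $Hh=-\sigma$ determines $\zeta$. In particular,
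$$\langle\sigma,h\rangle=(a-b^2)\|h\|^2.$$
The norm $\|\zeta\|=\|ah-\sigma\|/(b\|h\|)$ is bounded on our range of profiles. So Lemma 4 bounds the conditional expectation in (11).

By Stirling's formula, the density of $b^2$ is $b^me^{m(1-b^2)/2+o(m)}$. Given $b$, the component of $Hh$ orthogonal to $h$ is Gaussian with variance $\beta^2$ in each direction. Given the rows of $U$ in $T$, the numbers $v_j=-(Mh)_j$ for $j\notin T$ are independent $N(0,\beta^2)$.

Set $v_T=\sigma$, and let $v_\perp$ be the component of $v$ orthogonal to $h$. Combining these densities gives
$$\mathrm EN_k\le e^{mL(k/m)+o(m)}\sum_{T,\sigma}\int\frac{b^me^{m(1-b^2)/2}}{(2\pi\beta^2)^{d/2}}\exp\Big(-\frac{\|v_\perp\|^2}{2\beta^2}\Big)\,dh_T\,dv_{T^c}. \tag{12}$$
The integral is over pairs with $v\in\partial f(h)$ and with the prescribed profile.

**A change of variables.** Substitute $z=c_0h+v$. Then $v$ is the projection of $z$ onto $\mathcal C$, so $z$ determines $h$, $v$, $T$ and $\sigma$. The Jacobian is $c_0^k$, and
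$$\frac{\|v_\perp\|^2}{\beta^2}=\frac{\|z\|^2}{\beta^2}-m\,\frac{(b_0-b^2)^2}{b^2}.$$
Since $\|z\|^2=O(m)$, replacing $(b,\beta,k/m)$ by $(b_0,\beta_0,q_0)$ changes the exponent by $m\,o_\delta(1)$, where $o_\delta(1)\to0$ as $\delta\to0$. Using $\frac12(1-b_0^2)+\frac12(1-b_0)^2=1-b_0$, we obtain from (12)
$$\mathrm EN_k\le\exp\Big(m\big[L(q_0)-\psi_{q_0}(b_0)+o_\delta(1)\big]+o(m)\Big)\Pr(\mathcal A). \tag{13}$$
Here $\mathcal A$ is the event that $z\sim N(0,\beta_0^2I_d)$ satisfies
$$s+\#\{j\notin S:|z_j|>1\}=k,\qquad\Big|\frac{\operatorname{dist}(z,\mathcal C)}{\sqrt m}-c_0r_0\Big|\le c_0\delta.$$
The first statistic, divided by $m$, concentrates exponentially at $K(\alpha)$. The normalized distance concentrates exponentially at $\beta_0\sqrt{D(\alpha)}$.

**The case $q_0\le q_a$.** By Lemma 4, $L(q_0)\le\psi_{q_0}(b_0)$. So (13) is exponentially small for small $\delta$, unless
$$q_0=K(\alpha),\qquad c_0=b_0\sqrt{D(\alpha)},\qquad1-\frac1{b_0}+\frac{q_0}{c_0}=0.$$
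These equations give $b_0=B(\alpha)$, $a=A(\alpha)$ and $r_0=R(\alpha)$. Moreover, $a>0$ gives $D(\alpha)<1$, and $b_0^2\ge a$ gives $K(\alpha)\le D(\alpha)$. By (14) below, the latter means $\alpha\ge\alpha_*$. Thus $(r_0,\beta_0,q_0)\in\mathcal P_a$, which was excluded.

**The case $q_0>q_a\ge K(\alpha)$.** Let $\mathcal I=\int_{q_a}^{q_0}\log(u/q_a)\,du>0$. Since $c_0\ge\sqrt a-a=\sqrt{aq_a}$, Lemma 4 gives
$$L(q_0)-\psi_{q_0}(b_0)\le\int_{q_a}^{q_0}\Big(\frac12\log(au)-\log c_0\Big)du\le\frac{\mathcal I}2.$$
The Chernoff bound for a sum of independent Bernoulli variables gives
$$\frac1m\log\Pr(\mathcal A)\le-\int_{K(\alpha)}^{q_0}\log\frac u{K(\alpha)}\,du+o_\delta(1)+o(1)\le-\mathcal I+o_\delta(1)+o(1).$$
Again (13) is exponentially small. Summing over $k$ and applying Markov's inequality completes the proof. ∎

### 4.6 Proofs of the Lemmas and Corollary 1

**Lemma 1.** Let $w=\sqrt D$ and $Q(\alpha)=(\kappa-\rho)\mathrm E(|g|-\alpha)_+$. Differentiation and Gaussian integration by parts give
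$$D'/2=\rho\alpha-Q,\qquad D''/2=K,\qquad D-K=\alpha D'/2. \tag{14}$$
So $D$ is strictly convex, $\alpha_*>0$, and $B=1-w+\alpha w'$. This gives the stated values at $\alpha_*$.

By Cauchy–Schwarz, $(D'/2)^2\le K(D-\rho)$. Hence $ww''=K-w'^2>0$ and $B'=\alpha w''>0$. It follows that $B>0$ and $R'<0$ on $[\alpha_*,\alpha_0]$. On this interval $K\le D\le1$, and
$$A=1+K-w-K/w\le(1-\sqrt K)^2.$$
This gives $K\le(1-\sqrt A)^2$ and $a_c<1$.

Finally, on $(\alpha_*,\alpha_0)$,
$$\frac{A'}{(1-w)w'}=\frac{\alpha w''}{w'}-\frac B{1-w}=\frac K{\rho-Q/\alpha}+\Big(\frac KD-1\Big)-\frac B{1-w}.$$
The right side is a sum of three decreasing functions, and it runs from $+\infty$ to $-\infty$. So $A'$ changes sign exactly once. ∎

**Lemma 2.** We have $M-a_tI\preceq(\gamma_t/\eta)I$. Linearize the quadratic part of $mE_{a_t,t+1}$ at $h_t$ and add $\frac{\gamma_t}{2\eta}\|h-h_t\|^2$. The result is a $(\gamma_t/\eta)$-strongly convex upper bound on $mE_{a_t,t+1}$, whose value at $h_t$ is at most $me_t$. By (3), its minimizer is $h_{t+1}$. This proves the claim about the segment and (4).

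For (5), equation (3) gives
$$(M-a_tI)h_{t+1}+v_{t+1}=(\eta^{-1}I-M)(h_t-h_{t+1}).$$
The last claim holds because $E_{a,t}$ is nonincreasing in $a$. ∎

**Lemma 3.** We use Gordon's min–max theorem in the following form (Gordon, 1988; Thrampoulidis et al., 2015). For continuous $F$, real $\tau$, and independent standard Gaussian $G\in\mathbb R^{m\times d}$, $g\in\mathbb R^d$ and $g'\in\mathbb R^m$,
$$\Pr\Big(\min_{\|u\|=1}\|Gu\|+F(u)<\tau\Big)\le2\Pr\Big(\min_{\|u\|=1}\|g'\|-\langle g,u\rangle+F(u)\le\tau\Big).$$
Take $F=\alpha f$. The second minimum is at least $\|g'\|-\operatorname{dist}(g,\alpha\mathcal C)$, which w.h.p. equals $\sqrt m\,(1-w(\alpha)+o(1))$. Since $1-w=\alpha AR$, homogeneity gives (6).

On the sphere $r=R$, use (6) and $\beta^2/2-\beta/\alpha\ge-1/(2\alpha^2)$ to get
$$E_a\ge-\frac1{2\alpha^2}+\frac{1-w}\alpha R-\frac a2R^2-o(1)=\Phi_a(\alpha)-o(1).$$
With $R$ held fixed, the derivative of this expression for $\Phi_a$ in $\alpha$ is $(1-\alpha BR)/\alpha^3=0$. Its derivative in $R$ is $(A-a)R$. ∎

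**Lemma 4.** Let $\omega=a+i\epsilon$. Replacing $a$ by $\omega$ increases the modulus of the determinant. By the matrix determinant lemma, that modulus is then at most
$$|\omega|\,(1+\|\zeta\|^2/\epsilon)\,|\det(W'-\omega I)|.$$
The function $\log|\det(W'-\omega I)|$ is a sum of Lipschitz functions of the singular values of $V$, so it is $O_\epsilon(\sqrt m)$-Lipschitz in $V$. Gaussian concentration and the Marchenko–Pastur law give
$$\mathrm E|\det(W'-\omega I)|\le e^{mL_\omega(k/m)+o(m)},\qquad L_\omega(q)=q\int\log|x-\omega|\,\mu_q(dx).$$
Here $\mu_q$ is the Marchenko–Pastur law with ratio $q$, including its atom at zero when $q>1$. Uniformity in $k$ follows by passing to subsequences.

For $\operatorname{Im}\omega>0$, define $c$ by $1/c=\int(x-\omega)^{-1}\mu_q(dx)$. The Marchenko–Pastur equation is
$$c^2-(1-\omega-q)c+\omega q=0. \tag{15}$$
It says that $b=c+\omega$ is a stationary point of $b-1-\log b+q\log(b-\omega)$. The stationary value therefore has derivative $-q/c$ in $\omega$, as does $q\int\log(x-\omega)\mu_q(dx)$. Comparing the two as $\omega\to i\infty$, where $b\to1$, gives
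$$L_\omega(q)=\operatorname{Re}b-1-\log|b|+q\log|c|,\qquad\partial_qL_\omega=\log|c|.$$

Let $\epsilon\downarrow0$. By (15), $c$ stays bounded away from zero and infinity. So $L_\omega$ decreases to a continuous function $L$, whose increments are integrals of $\log|c|$. By Dini's theorem the convergence is locally uniform, which proves the determinant bound.

It remains to identify the root of (15) at $\omega=a$. For real $\omega\in(0,(1-\sqrt q)^2)$, the roots are real, distinct and of the same sign. They tend to $0$ and $1-q$ as $\omega\downarrow0$. If $q<1$, then $1/c$ stays finite in this limit, so $c$ is the root of larger modulus. If $q>1$, the atom forces $c\to0$, so $c$ is the root of smaller modulus.

For $q\le q_a$, it follows that $L(q)=\psi_q(b_q)$, where $b_q$ is the larger root of $b^2-(1+a-q)b+a$. This quadratic is the numerator of $\psi_q'$, and its roots have product $a$. So $b_q$ is the unique minimizer of $\psi_q$ on $[\sqrt a,\infty)$.

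For $q>q_a$, either the roots of (15) are complex conjugates, or $q>(1+\sqrt a)^2$ and $c$ has the smaller modulus. Their product is $aq$, so $|c|\le\sqrt{aq}$ in both cases. Integration gives the last claim. ∎

**Corollary 1.** When $\rho/\kappa$ is fixed, so are $\alpha_*$ and the function $D/D_*$. Put $\epsilon=1-\sqrt{D_*}$ and $\alpha=\alpha_*+u$. By (14), $w''(\alpha_*)=w(\alpha_*)$, so
$$w=(1-\epsilon)\big(1+u^2/2+O(u^3)\big).$$
On $[\alpha_*,\alpha_0]$ we have $u=O(\sqrt\epsilon)$, and hence $A=\alpha_*u(\epsilon-u^2/2)+O(\epsilon^2)$. The maximum is $\alpha_*(2\epsilon/3)^{3/2}+O(\epsilon^2)$, and $2\epsilon\sim1-D_*$.

For the second limit, let $\ell=\sqrt{2\log(\kappa/\rho)}$. Gaussian tail estimates give $D(\ell)\sim\rho\ell^2$ and $K(\ell)\le2\rho$. They also give $D(\alpha)\gg\rho\ell^2$ for $\alpha\le(1-\delta)\ell$, for each fixed $\delta>0$. Since $D(\alpha)\ge\rho\alpha^2$, we get $D(\ell)\to D_*$ and $K(\ell)\to0$. So eventually $\ell\in[\alpha_*,\alpha_0]$, and $A(\ell)\to1-\sqrt{D_*}$. The bound $a_c\le1-\sqrt{D_*}$ is immediate from (2). ∎

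## 5 Numerical Illustration

The table evaluates our formulas at two problem sizes taken from Zhang et al. (2015). The entries are rounded asymptotic predictions for noiseless Gaussian measurements, not simulation results.

| $(d,m,s)$ | $D_*$ | $a_*$ | $a_c$ | $K(\alpha_c)/\rho$ |
|---|---|---|---|---|
| $(10000,\,1000,\,20)$ | 0.17 | 0.35 | 0.49 | 2.2 |
| $(5000,\,1000,\,100)$ | 0.52 | 0.08 | 0.15 | 2.6 |

In the second case, the sustainable speed is about twice $a_*$. In both cases the iterates have more than $2s$ nonzero entries near the critical speed, so running at that speed requires a larger sparsity budget.

## 6 Conclusion and Future Work

We have determined the smallest ratio that the one-step homotopy algorithm can sustain under Gaussian measurements. Recovery requires a stable critical point of an $\ell_1$-regularized problem with a negative ridge penalty, and such points disappear at the explicit speed $a_c$.

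Two questions remain open. A ratio that is constant from the first iteration succeeds for $a<a_*$ and fails for $a>a_c$, but our proof needs a warm-up in between. Our analysis also requires $\eta\|U\|^2\le1$. For larger steps, including the unit step on unnormalized data, the energy need not decrease, and oscillating trajectories would have to be analyzed.
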